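# On Sharp Tracking Bounds for Decentralized ADMM with Time-Varying Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case mean square deviation with which decentralized ADMM tracks the solution of a convex problem driven by a Markov process. Let $\tau$ be the time ADMM needs to forget its initialization, and let $B$ be the size of the one-step variation of the solution. The known bound has order $\tau^2B^2$. We replace it by $\tau\,\omega(\sqrt\tau)^2$, where $\omega(s)$ is the displacement of the solution over $s$ steps. For reversible processes we obtain $\tau^{3/2}B^2$, and $\tau B^2$ if the objectives are also quadratic. All three orders are attained. The bounds need no warm start, allow time-varying constraints, and do not require any objective to be strongly convex at any time. We also find the sharp moment condition for a finite deviation.

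## I. Introduction

This paper studies how closely the alternating direction method of multipliers (ADMM) follows the solution of

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x,\theta_k) \tag{1}$$

when it is given a single iteration for each $k$. The convex function $f_i$ is available only at node $i$ of a network, and nodes communicate only with their neighbors.

Tracking results usually combine a contraction property with a bound $B$ on the distance between consecutive solutions. If the iteration forgets its past in about $\tau$ steps, the outcome is a squared error of order $\tau^2B^2$. Ling and Ribeiro [2] proved such a bound for ADMM with uniformly strongly convex and smooth objectives, and Simonetto [3] treated general operator iterations. Bastianello et al. [4] replaced strong convexity by metric subregularity, with a constant that is uniform in time. For online gradient descent, Madden et al. [5] showed that a bound of this form is tight. Vlaski et al. [6] obtained the smaller order $\tau B^2$ when the solution performs a zero-mean random walk. That model excludes every nonconstant stationary solution.

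The work closest to ours is that of Maros and Jaldén [1], who dropped uniformity in time. They model $\theta_k$ as a geometrically ergodic Markov process and prove a mean square bound of order $\tau^2B^2$. They assume fourth moments for the variations, a warm start, and a recurrent set of parameters on which all the $f_i$ are strongly convex and smooth at once. Their motivating example is

$$f_i(x,\theta_k)=\tfrac12\big|H_i^{(k)}x-y_i^{(k)}\big|^2 \tag{2}$$

with Gaussian autoregressive (AR) data. Here the last assumption requires at least $p$ measurements at every node. Moreover, the AR process is reversible, so its solution moves diffusively. A bound that adds up the lengths of the steps cannot benefit from this.

We sharpen the bound by using that an ADMM step is *firmly* nonexpansive. The intuition is as follows. To accumulate error from a solution that moves back and forth, the error vector must keep turning. Turning by a fixed angle in $s$ steps dissipates a fraction of order $1/s$ of the error, while forgetting removes a fraction $s/\tau$. The two effects balance at $s=\sqrt\tau$. The resulting orders are below, and each comes with a matching lower bound.

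| Process | Objectives | Bound of [1] | This paper |
|---|---|---|---|
| general | convex | $\tau^2B^2$ | $\tau\,\omega(\sqrt\tau)^2$ |
| reversible | convex | $\tau^2B^2$ | $\tau^{3/2}B^2$ |
| reversible | quadratic | $\tau^2B^2$ | $\tau B^2$ |

We also weaken the hypotheses. The warm start is removed, and the fourth moment is replaced by any moment above two. For finiteness of the deviation, an $L^2\log^2L$ moment suffices and cannot be weakened. Curvature may be spread over different nodes, directions and times, under a condition that is necessary for quadratic objectives. This condition is a primal-dual counterpart of the cooperative information condition of Xie and Guo [7] for consensus adaptive filters. It admits time-varying constraints, an extension proposed in [1].

Section II sets up the algorithm and the assumptions. Section III states the tracking bound (Theorem 1) and its converse (Theorem 2), and derives the former from five lemmas. Section IV treats the AR example and Section V concludes. The appendices prove the lemmas and Theorem 2.

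## II. Problem Formulation

The network has $n\ge2$ nodes and $m$ arcs, two for each edge. Let $x\in\mathbb R^{np}$ stack the local variables $x_i$, and let $A_{\rm s},A_{\rm d}$ be the block arc source and arc destination matrices. As in [1], we write (1) as

$$\min_{x,z}\ f(x,\Theta_k)=\sum_{i=1}^nf_i(x_i,\Theta_k)\quad\text{s.t.}\quad A_{\rm s}x=z,\ \ A_{\rm d}x=z .$$

Each $f_i(\cdot,\theta)$ is closed, proper and convex, so it may contain the indicator function of a constraint set. We call it *quadratic* if it is a convex quadratic function, possibly restricted to an affine subspace. All objects are assumed to depend measurably on $\theta$.

Put $E_{\rm o}=A_{\rm s}-A_{\rm d}$ and $E_{\rm u}=A_{\rm s}+A_{\rm d}$, and let $|\cdot|$ be the Euclidean norm. With step-size $\rho>0$ and multiplier $(\alpha,-\alpha)$, the algorithm of [1], [2] takes the following form.

> **Algorithm 1 (ADMM).** For $k=1,2,\dots$:
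> 1. Set $x^{(k)}=\arg\min_x\ f(x,\Theta_k)+\alpha^{(k-1)T}E_{\rm o}x+\frac\rho2|A_{\rm s}x-z^{(k-1)}|^2+\frac\rho2|A_{\rm d}x-z^{(k-1)}|^2$.
> 2. Each node $i$ sends $x_i^{(k)}$ to its neighbors.
> 3. Set $z^{(k)}=\frac12E_{\rm u}x^{(k)}$ and $\alpha^{(k)}=\alpha^{(k-1)}+\frac\rho2E_{\rm o}x^{(k)}$.

The state $u_k=(z^{(k)},\alpha^{(k)})$ lives in $\mathcal U=\operatorname{range}E_{\rm u}\times\operatorname{range}E_{\rm o}$. We use the norm $\|u\|^2=\rho|z|^2+|\alpha|^2/\rho$, which is the $\mathbf G$-norm of [1], and its inner product $\langle\cdot,\cdot\rangle$. For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

Write $u_k=T_{\Theta_k}u_{k-1}$. By the optimality condition of Step 1, $(z^+,\alpha^+)=T_\theta(z,\alpha)$ holds exactly when some $x$ and $g\in\partial f(x,\theta)$ satisfy

$$z^+=\tfrac12E_{\rm u}x,\qquad \alpha^+=\alpha+\tfrac\rho2E_{\rm o}x,\qquad g=-E_{\rm o}^T\alpha^+-\rho E_{\rm u}^T(z^+-z). \tag{3}$$

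We suppose that for each $\theta$ there are $x^\star\in\mathbb R^p$ and $g_i^\star\in\partial f_i(x^\star,\theta)$ with $\sum_ig_i^\star=0$, and we fix one such choice. On a connected graph there is a unique $\alpha^\star\in\operatorname{range}E_{\rm o}$ with $E_{\rm o}^T\alpha^\star=-g^\star$. By (3), $u^\star(\theta)=(\mathbf 1\otimes x^\star,\alpha^\star)$ is a fixed point of $T_\theta$. With $u_k^\star=u^\star(\Theta_k)$, the quantity of interest is

$$\mathrm{MSD}=\limsup_{k\to\infty}\ \mathbb E\|u_k-u_k^\star\|^2 .$$

Our assumptions are the following.

**Assumption 1.** The process $\{\Theta_k\}$ is an irreducible, aperiodic and geometrically ergodic Markov chain on a countably generated state space. It starts from its stationary law $\pi$.

This follows from the drift condition assumed in [1], by [8, Thm. 15.0.1]. The chain is *reversible* if $(\Theta_0,\Theta_1)$ and $(\Theta_1,\Theta_0)$ have the same law.

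**Assumption 2 (Joint curvature).** There are symmetric matrices $0\preceq Q_i(\theta),R_i(\theta)\preceq I$ such that

$$(g-g')^T(x-x')\ge|x-x'|^2_{Q_i(\theta)}+|g-g'|^2_{R_i(\theta)} \tag{4}$$

whenever $g\in\partial f_i(x,\theta)$ and $g'\in\partial f_i(x',\theta)$, where $|v|_Q^2=v^TQv$. Their means $\bar Q_i,\bar R_i$ under $\pi$ satisfy:

- (i) $\sum_i\bar Q_i\succ0$;
- (ii) if $h_i\in\ker\bar R_i$ for all $i$ and $\sum_ih_i=0$, then every $h_i$ is zero.

The choice $Q_i=R_i=0$ always satisfies (4). Strong convexity with constant $\mu$ permits $Q_i=\min(1,\mu/2)I$, and an $L$-Lipschitz gradient permits $R_i=\min(1,1/(2L))I$, separately or together. Hence the curvature assumption of [1] implies ours.

Condition (i) can hold even if $\sum_if_i$ is never strongly convex. Condition (ii) holds if every node except one has a Lipschitz gradient with positive probability, not necessarily at the same times. The remaining node may be constrained at all times.

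**Assumption 3.** The graph is undirected and connected.

**Assumption 4 (Variations).** The variations $D_k=\|u_k^\star-u_{k-1}^\star\|$ satisfy $\mathbb E[D_1^2\log^2(1+D_1)]<\infty$.

For quantitative statements we use

$$B_r=\|D_1\|_r,\qquad \omega_r(s)=\max_{0\le j\le s}\|u_j^\star-u_0^\star\|_r\le sB_r .$$

Finally, let $\Phi_{j,k}=T_{\Theta_k}\circ\dots\circ T_{\Theta_{j+1}}$, with $\Phi_{k,k}$ the identity. Let $\Lambda_{j,k}$ be its Lipschitz constant on $\mathcal U$.

**Definition 1.** A number $\tau\ge1$ is a *forgetting time* if $\mathbb E[\Lambda_{0,t}^2]\le e^{1-t/\tau}$ for all integers $t\ge0$.

## III. Main Result and Proof

**Theorem 1.** *Let Assumptions 1–4 hold, let $\rho>0$, and let $u_0\in\mathcal U$ be any square integrable initial state, for instance $u_0=0$. Then a forgetting time exists, and the MSD is finite and independent of $u_0$.*

*Suppose further that $B_r<\infty$ for some $2<r<\infty$. Let $\tau$ be any forgetting time, and put $s=\lceil\sqrt\tau\rceil$ and $K_r=16(r-1)^2/(r-2)^2$.*

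*(a) In general, $\mathrm{MSD}\le4K_r\,s^2\,\omega_r(s)^2$.*

*(b) If the chain is reversible, $\mathrm{MSD}\le36rK_r\,s^3B_r^2$.*

*(c) If the chain is reversible and the objectives are quadratic, $\mathrm{MSD}\le9rK_r\,s^2B_r^2$.*

The bound of [1] is $2C(1-\sqrt\gamma)^{-2}$ times an upper bound on $B_4^2$. There $C\ge1$ and $\gamma<1$ are such that a product of $t$ squared one-step contraction factors has mean at most $C\gamma^{t-1}$. These factors also bound the Lipschitz constants of the steps, because by (3) the difference of two ADMM steps is an ADMM step for translated and linearly tilted objectives. Thus $\tau=(2+\log C)/(1-\gamma)$ is a forgetting time, and $\tau^2\le4C(1-\sqrt\gamma)^{-2}$.

Part (a) with $r=4$ and $\omega_4(s)\le sB_4$ therefore recovers the bound of [1] up to an absolute constant. It is of smaller order whenever the displacement is sublinear. In particular, $\omega_r(s)\le2\|u_0^\star\|_r$, so a bound on the $r$-th moment of the solution makes (a) linear in $\tau$.

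The next theorem shows that the three bounds, and Assumptions 2 and 4, are sharp.

**Theorem 2.** *There are absolute constants $c,\tau_0>0$ with the following property. Let $\rho>0$, $B>0$ and $\tau\ge\tau_0$. Each of (a)–(c) is realized by a two-node problem that satisfies Assumptions 1–4, has forgetting time $\tau$, and has $p=2$, a finite state space, and strongly convex objectives with Lipschitz gradients.*

*(a) For any given nonzero, nondecreasing, concave $w:[0,\infty)\to[0,\infty)$, we have $\omega_\infty(j)\le w(j)$ for all $j$, and $\mathrm{MSD}\ge c\,\tau\,w(\sqrt\tau)^2$.*

*(b) The chain is reversible, $B_\infty\le B$, and $\mathrm{MSD}\ge c\,\tau^{3/2}B^2$.*

*(c) The chain is reversible, the objectives are quadratic, $B_\infty\le B$, and $\mathrm{MSD}\ge c\,\tau B^2$.*

*In addition, for every $\rho>0$:*

*(d) Let $F\ge0$ satisfy $F(x)=o(x^2\log^2x)$ as $x\to\infty$. Some problem satisfying Assumptions 1–3 has $\mathbb E F(D_1)<\infty$ and $\mathrm{MSD}=\infty$, even when $u_0=u_0^\star$.*

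*(e) Let Assumptions 1 and 3 hold, let the objectives be quadratic, and let Assumption 2 fail. Then no forgetting time exists, and the MSD is unbounded over deterministic initial states.*

### A. Proof of Theorem 1

We begin with the geometry of one step. Firm nonexpansiveness of ADMM is classical [9], and the computation behind (5) also underlies [2], [10]. For projections, an estimate like (6) is used in the analysis of the noisy Kaczmarz method [11].

**Lemma 1.** *Let $u,u'\in\mathcal U$, let $(x,g)$ and $(x',g')$ be the corresponding pairs in (3), and put $d=u-u'$ and $d^+=T_\theta u-T_\theta u'$. Then*

$$\|d\|^2-\|d^+\|^2=\|d-d^+\|^2+(g-g')^T(x-x'). \tag{5}$$

*In particular $T_\theta$ is firmly nonexpansive, that is, $\langle d-d^+,d^+\rangle\ge0$. Any firmly nonexpansive map $T$ with a fixed point $a$ satisfies*

$$\|Tu-b\|^2\le\|u-b\|^2+\|a-b\|^2\quad\text{for all }u,b. \tag{6}$$

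Hence $\Lambda_{j,k}\le1$. No single step need be a strict contraction, but long compositions contract on average.

**Lemma 2.** *Under Assumptions 1–3 a forgetting time exists.*

We use the Markov structure through a result of Dedecker and Gouëzel [12, Thm. 2]. Under Assumption 1 there is $M_0<\infty$ with the following property. If $G$ is a function of $t$ consecutive values of the chain, and changing one argument changes $G$ by at most $1$, then

$$\mathbb P(|G-\mathbb EG|>y)\le2e^{-y^2/(M_0t)}\quad\text{for all }y>0. \tag{7}$$

The next lemma handles the dependence between the variations and the contraction.

**Lemma 3.** *Let each $X_t$ have the law of $D_1$, and let $\xi_t\in[0,1]$ satisfy $\|\xi_t\|_2\le Ce^{-2ct}$ with $c>0$. Then, whatever the dependence between these variables,*

$$\Big\|\sum_{t\ge0}\xi_tX_t\Big\|_2\le\frac C{1-e^{-c}}+\big\|D_1\big(1+c^{-1}\log(1+D_1)\big)\big\|_2 .$$

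We first remove the warm start. Choose $R$ with $\mathbb P(\|u_0^\star\|\le R)>0$, and let $\sigma$ be the first time $t\ge0$ with $\|u_t^\star\|\le R$. Applying (7) to the number of such times in $[0,t]$ shows that $\mathbb P(\sigma>t)$ decays exponentially. Since

$$\|u_0^\star\|\le R+\sum_{t\ge0}\mathbf 1\{\sigma>t\}D_{t+1},$$

Lemma 3 and Assumption 4 give $u_0^\star\in L^2$. By Lemma 2, $\Lambda_{0,k}$ decreases to zero almost surely. Dominated convergence then gives $\Lambda_{0,k}\|u_0-u_0^\star\|\to0$ in $L^2$. Consequently

$$\mathrm{MSD}=\limsup_{k\to\infty}\|e_{0,k}\|_2^2,\qquad e_{j,k}:=\Phi_{j,k}(u_j^\star)-u_k^\star ,$$

which does not depend on $u_0$.

Now fix a block length $\ell\ge1$ and put $k_i=\max(k-i\ell,0)$. Telescoping the sequence $\Phi_{k_i,k}(u^\star_{k_i})$ over $i\ge0$ gives

$$\|e_{0,k}\|\le\sum_{i:\,k_i>0}\Lambda_{k_i,k}\,\|e_{k_{i+1},k_i}\| . \tag{8}$$

For $\ell=1$ we have $\|e_{j-1,j}\|\le D_j$. Lemmas 2 and 3 and stationarity then bound (8) in $L^2$, uniformly in $k$. So the MSD is finite.

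For the quantitative bounds take $\ell=s^2\ge\tau$ and $q=2r/(r-2)$. Since $q\ge2$ and $\Lambda_{k_i,k}\le1$, we have $\|\Lambda_{k_i,k}\|_q\le\min(1,e^{(1-i)/q})$ whenever $k_i>0$. These numbers sum to at most

$$1+\frac1{1-e^{-1/q}}\le q+2=\sqrt{K_r}.$$

Hölder's inequality in (8), with $1/q+1/r=1/2$, and stationarity yield

$$\mathrm{MSD}\le K_r\max_{1\le t\le s^2}\|e_{0,t}\|_r^2 . \tag{9}$$

It remains to bound the error created within one block. This needs no curvature.

**Lemma 4.** *For integers $s\ge1$ and $1\le t\le s^2$, we have $\|e_{0,t}\|_r\le2s\,\omega_r(s)$.*

Together with (9), this proves (a).

**Lemma 5.** *Let the chain be reversible, and let $J_\theta$ be linear firmly nonexpansive maps of $\mathcal U$. Define $Y_0=0$ and $Y_k=J_{\Theta_k}(Y_{k-1}+u^\star_{k-1}-u_k^\star)$. Then $\|Y_t\|_r\le3\sqrt{rt}\,B_r$.*

Taking $J_\theta=I$ gives $\omega_r(s)\le3\sqrt{rs}\,B_r$, so (b) follows from (a). For quadratic objectives, $T_\theta$ is affine. If $J_\theta$ is its linear part, then $Y_t=e_{0,t}$, and (9) gives (c). ∎

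## IV. The Autoregressive Example

Consider (2), where $\Theta_k$ collects the entries of all $H_i^{(k)}$ and $y_i^{(k)}$. Following the experiment in [1], let

$$\Theta_k=(1-\epsilon)\Theta_{k-1}+\epsilon V_k,\qquad 0<\epsilon\le1,$$

where the $V_k$ have independent standard Gaussian entries and the process is stationary. Let $\nu\ge p$ be the total number of rows of the matrices $H_i$.

**Corollary 1.** *For every connected graph, every $\rho>0$ and $u_0=0$, the MSD is finite if and only if $\nu\ge p+2$. In that case Theorem 1(c) applies with any $2<r<\nu-p+1$.*

*Proof.* The chain is reversible and geometrically ergodic. Inequality (4) holds with $R_i=(I+H_i^TH_i)^{-1}\succ0$ and $Q_i=I-R_i$, as shown at the end of Appendix E. The stacked matrix $H$ has full column rank almost surely, so Assumption 2 holds.

By Hotelling's law, $|x^\star|^2$ is distributed as a ratio $\chi_p^2/\chi^2_{\nu-p+1}$ of independent variables. Hence $\mathbb E|x^\star|^r<\infty$ exactly when $r<\nu-p+1$. The least squares residual has norm at most $|y|$, so $g^\star$ and $\alpha^\star$ have all moments. This proves the claims for $\nu\ge p+2$.

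If $\nu\le p+1$, then $u_k^\star\notin L^2$. On the other hand, $\|u_k\|\le\|u_{k-1}\|+\|T_{\Theta_k}0\|$, and by Step 1 the last term is at most a constant times $\sum_i|H_i^{(k)T}y_i^{(k)}|$. So $u_k\in L^2$, and the mean square deviation is infinite at every $k$. ∎

Thus $p+2$ nodes with one measurement each are enough for tracking.

## V. Conclusion and Further Work

The worst-case tracking error of decentralized ADMM is governed by the displacement of the solution over $\sqrt\tau$ steps. For a given one-step variation, the sharp power of $\tau$ is $2$ in general, $3/2$ for reversible processes, and $1$ for reversible processes with quadratic objectives. Under Assumption 2 we have shown that $\tau$ is finite, but we have not determined its best dependence on the graph and on $\rho$. That remains open, as does the extension to unreliable links.

## Appendix A: Proof of Lemma 1

Write $d=(z,\alpha)$ and $d^+=(z^+,\alpha^+)$. The equations (3) are linear, so they also hold for the differences $d$, $d^+$, $x-x'$ and $g-g'$. Therefore

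$$(g-g')^T(x-x')=-\tfrac2\rho\,\alpha^{+T}(\alpha^+-\alpha)-2\rho\,(z^+-z)^Tz^+=2\langle d-d^+,d^+\rangle .$$

This is (5), and the left side is nonnegative by convexity. For (6), translate so that $b=0$ and write $u^+=Tu$. Then

$$\|u\|^2+\|a\|^2-\|u^+\|^2=\|u+a-u^+\|^2+2\langle u-u^+,u^+-a\rangle\ge0 .\qquad∎$$

## Appendix B: Proof of Lemma 2

We adapt the window argument of adaptive filtering [13], [7] to the primal-dual state. For $d=(z,\alpha)\in\mathcal U$, let $\bar z\in\mathbb R^p$ be the mean of the $m$ blocks of $z$, and define

$$W_\theta(d)=|z-\mathbf 1\otimes\bar z|^2+\sum_i|\bar z|^2_{Q_i(\theta)}+\sum_i|(E_{\rm o}^T\alpha)_i|^2_{R_i(\theta)} .$$

The quadratic form $\mathbb EW_{\Theta_0}$ is positive definite on $\mathcal U$. Indeed, suppose it vanishes at $d$. Then $z=\mathbf 1\otimes\bar z$, and $\bar z=0$ by (i). The blocks of $E_{\rm o}^T\alpha$ sum to zero, so $E_{\rm o}^T\alpha=0$ by (ii). As $\alpha\in\operatorname{range}E_{\rm o}$, we get $\alpha=0$.

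We claim that there is $c_0\ge1$, depending only on the graph and on $\rho$, such that in the notation of Lemma 1

$$W_\theta(d)\le c_0\|d\|^2,\qquad W_\theta(d^+)\le c_0\big(\|d\|^2-\|d^+\|^2\big). \tag{10}$$

The first bound holds because $Q_i,R_i\preceq I$. For the second, put $\delta=\|d-d^+\|$. By (3),

$$E_{\rm o}(x-x')=O(\delta),\qquad E_{\rm o}^T\alpha^+=-(g-g')+O(\delta).$$

By connectivity, the vectors $x_i-x_i'$ are within $O(\delta)$ of one another. Each block of $z^+$, and also $\bar z^+$, is a convex combination of them. Hence

$$W_\theta(d^+)\le O(\delta^2)+2\sum_i\big(|x_i-x_i'|^2_{Q_i}+|g_i-g_i'|_{R_i}^2\big),$$

and (4) and (5) give the claim.

Let $d_0,\dots,d_\ell$ be the differences of two trajectories, and put $\Delta=\|d_0\|^2-\|d_\ell\|^2$. By (5) and the Cauchy–Schwarz inequality, $\|d_j-d_0\|^2\le\ell\Delta$ for $j\le\ell$. By (10),

$$\sum_{j=1}^\ell W_{\Theta_j}(d_0)\le2\sum_{j=1}^\ell W_{\Theta_j}(d_j)+2c_0\ell^2\Delta\le4c_0\ell^2\Delta .$$

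Thus $\Lambda_{0,\ell}^2\le1-\xi_1$, where

$$\xi_1=\frac1{4c_0\ell^2}\min_{\|d\|=1}\sum_{j=1}^\ell W_{\Theta_j}(d)\in[0,1].$$

By the ergodic theorem, $\ell^{-1}\sum_{j\le\ell}W_{\Theta_j}\to\mathbb EW_{\Theta_0}$ almost surely. We can therefore fix $\ell$ with $\bar\xi=\mathbb E\xi_1>0$.

Define $\xi_i$ in the same way on the $i$-th block of length $\ell$. Then $\Lambda^2_{0,j\ell}\le\exp(-\sum_{i\le j}\xi_i)$. Applying (7) to this sum gives

$$\mathbb E\Lambda_{0,j\ell}^2\le e^{-j\bar\xi/2}+2e^{-j\bar\xi^2/(4M_0\ell)} .$$

Since $\Lambda_{0,t}$ is nonincreasing in $t$, we get $\mathbb E\Lambda_{0,t}^2\le\min(1,Ce^{-ct})$ for some $C\ge1$ and $0<c\le1$. Hence $(1+\log C)/c$ is a forgetting time. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3.* Put $\varphi_t(x)=x\mathbf 1\{x>e^{ct}\}$, so that $\xi_tX_t\le e^{ct}\xi_t+\varphi_t(X_t)$. The first terms sum to at most $C/(1-e^{-c})$ in $L^2$.

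The functions $\varphi_t$ are nondecreasing, so the events $\{\varphi_j(D_1)>a\}$ and $\{\varphi_t(D_1)>b\}$ are nested. Hence

$$\mathbb P\big(\varphi_j(X_j)>a,\ \varphi_t(X_t)>b\big)\le\mathbb P\big(\varphi_j(D_1)>a,\ \varphi_t(D_1)>b\big).$$

Integrating over $a,b>0$, as in the Hardy–Littlewood rearrangement inequality, and summing over $j,t$ gives

$$\Big\|\sum_t\varphi_t(X_t)\Big\|_2\le\Big\|\sum_t\varphi_t(D_1)\Big\|_2 .$$

Finally, $\sum_t\varphi_t(x)\le x(1+c^{-1}\log(1+x))$. ∎

*Lemma 4.* Let $u_k=\Phi_{0,k}(u_0^\star)$. We compare the iterates with a piecewise constant path, a device familiar from dynamic regret [14]. Put

$$b_k=u^\star_{\min(t,\,s\lceil k/s\rceil)},$$

so that $b_0=u_0$ and $b_t=u_t^\star$. By (6),

$$\|u_k-b_k\|^2\le\big(\|u_{k-1}-b_{k-1}\|+\|b_k-b_{k-1}\|\big)^2+\|u_k^\star-b_k\|^2 .$$

For nonnegative numbers, $\sqrt{(x+y)^2+v^2}\le x+\sqrt{y^2+v^2}$. Induction on $k$ therefore gives

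$$\|e_{0,t}\|\le\sum_{k=1}^t\|b_k-b_{k-1}\|+\Big(\sum_{k=1}^t\|u_k^\star-b_k\|^2\Big)^{1/2}.$$

Every difference here is between solutions at most $s$ steps apart, so its $L^r$ norm is at most $\omega_r(s)$. The first sum has at most $\lceil t/s\rceil\le s$ nonzero terms. By the triangle inequality in $L^{r/2}$, the second term has $L^r$ norm at most $\sqrt t\,\omega_r(s)\le s\,\omega_r(s)$. ∎

## Appendix D: Proof of Lemma 5

We use the forward-backward martingale decomposition of Lyons and Zheng [15]. For $J_\theta=I$ the argument is that of Naor, Peres, Schramm and Sheffield [16]. For general $J_\theta$ the remainder in the decomposition no longer telescopes, and we control it with (6).

We also need an inequality of Ricard and Xu, in the form of [17, Prop. 4.3]. If $X,Z$ are Euclidean random vectors in $L^r$, $r\ge2$, and $\mathbb E[Z\mid X]=0$, then

$$\|X+Z\|_r^2\le\|X\|_r^2+(r-1)\|Z\|_r^2 . \tag{11}$$

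Write $J_k=J_{\Theta_k}$ and $\psi_k=\mathbb E[u^\star_{k+1}-u_k^\star\mid\Theta_k]$, and define

$$M_k=u_k^\star-u_{k-1}^\star-\psi_{k-1},\qquad M_k'=u_{k-1}^\star-u_k^\star-\psi_k,\qquad Z_k=\psi_k-\psi_{k-1}.$$

Then $\|\psi_k\|_r\le B_r$, and $M_k$ and $M_k'$ have $L^r$ norm at most $2B_r$. By the Markov property, $M_k$ has mean zero given $\Theta_0,\dots,\Theta_{k-1}$. By reversibility, $M_k'$ has mean zero given $\Theta_k,\dots,\Theta_t$.

For a sequence $h$, put $Y_t[h]=\sum_{k=1}^tJ_t\cdots J_kh_k$. Since $2(u^\star_{k-1}-u_k^\star)=M_k'-M_k+Z_k$,

$$2Y_t=Y_t[M']-Y_t[M]+Y_t[Z].$$

We bound the three terms in turn.

*Forward term.* We have $\|Y_k[M]\|\le\|Y_{k-1}[M]+M_k\|$, and $Y_{k-1}[M]$ is a function of $\Theta_0,\dots,\Theta_{k-1}$. Iterating (11) gives $\|Y_t[M]\|_r\le2\sqrt{(r-1)t}\,B_r$.

*Backward term.* The $k$-th summand of $Y_t[M']$ has mean zero given $\Theta_k,\dots,\Theta_t$, and these variables determine all later summands. Applying (11) from $k=t$ down to $k=1$ gives the same bound.

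*Remainder.* The sequence $v_k=Y_k[Z]-\psi_k$ satisfies $v_0=-\psi_0$ and

$$v_k=J_k(v_{k-1}+\psi_k)-\psi_k .$$

This step is a firmly nonexpansive map with fixed point $-\psi_k$. By (6) with $b=0$, we get $\|v_t\|^2\le\sum_{k=0}^t\|\psi_k\|^2$. Hence $\|Y_t[Z]\|_r\le(1+\sqrt{t+1})B_r$.

For $t\ge1$ the three bounds add up to at most $6\sqrt{rt}\,B_r$. ∎

## Appendix E: Proof of Theorem 2

In (a)–(d) the network has two nodes, and we write $f_i=2\rho\phi_i$. A state in $\mathcal U$ has a common value $z$ on both arcs and multipliers $\mp\rho\beta$, so $\|u\|^2=2\rho(|z|^2+|\beta|^2)$. Algorithm 1 becomes

$$x_1=\operatorname{prox}_{\phi_1}(z+\beta),\quad x_2=\operatorname{prox}_{\phi_2}(z-\beta),\quad z^+=\tfrac{x_1+x_2}2,\quad\beta^+=\beta-\tfrac{x_1-x_2}2. \tag{12}$$

### 1) The driving chains

Let $\ell$ be a large integer. We use two stationary random walks on the cycle $\mathbb Z_M$, and put $a_k=\cos(2\pi\Theta_k/M)$.

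- The *directed walk* has $M=2\ell$ and steps uniform on $\{0,1\}$. It satisfies $|a_j-a_0|\le\pi\min(1,j/\ell)$.
- The *reversible walk* has $M=\lceil\sqrt\ell\rceil$ and steps uniform on $\{-1,0,1\}$. It satisfies $|a_1-a_0|\le2\pi/\sqrt\ell$.

Both satisfy Assumption 1. Call the window $1,\dots,3\ell$ *good* if $a_k\ge\frac12$ on its first third and $a_k\le-\frac12$ on its last third, and likewise for shifted windows.

For both walks and all large $\ell$, a window is good with probability at least an absolute constant $p_0>0$. To see this, rescale time by $\ell$. By the law of large numbers and Donsker's theorem, the lifted angle converges in law, uniformly on $[0,3]$, to $U+\pi t/2$ for the directed walk and to $U+2\pi\sqrt{2/3}\,W_t$ for the reversible walk. Here $U$ is uniform on $[0,2\pi]$ and $W$ is an independent Brownian motion. The paths with cosine above $\frac12$ on $[0,1]$ and below $-\frac12$ on $[2,3]$ form an open set. This set has positive probability under both limits.

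### 2) The objectives

Let $\kappa=1/\ell$, $0<\varepsilon<\frac12$ and $\mu=\varepsilon/(1-\varepsilon)$. For $a\in[-1,1]$, put $v^\star=(a,0)$ and

$$\mathcal H_a=\{v\in\mathbb R^2:\ v_2\le\kappa a(v_1-a)\},\qquad \phi_1(v)=\tfrac\mu2|v-v^\star|^2+\tfrac{\mu^{-1}-\mu}2\operatorname{dist}(v,\mathcal H_a)^2 .$$

Let $\phi_2(v_1,v_2)=\phi_1(v_1,-v_2)$. Both functions are strongly convex, have Lipschitz gradients, and are minimized at $v^\star$. So the optimal state is $(z,\beta)=(v^\star,0)$.

Let $\Pi$ be the projection onto $\mathcal H_a$. Computing in tangential and normal coordinates centered at $v^\star$ gives

$$\operatorname{prox}_{\phi_1}(v)=(1-2\varepsilon)\Pi v+\varepsilon(v+v^\star).$$

By (12), $Tu=(1-2\varepsilon)T^0u+\varepsilon(u+u^\star)$. Here $T^0$ is the ADMM map for the indicator functions of $\mathcal H_a$ and its mirror image, which is nonexpansive by Lemma 1. Thus $T$ is $(1-\varepsilon)$-Lipschitz on $\mathcal U$, and every $\tau\ge1/\varepsilon$ is a forgetting time.

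Start at $u_0=0$. By symmetry the state keeps the form $z=(\zeta,0)$, $\beta=(0,\eta)$. We have $\Pi(\zeta,\eta)=(\zeta+\kappa a\hat\eta,\ \eta-\hat\eta)$, where

$$\hat\eta=\frac{y_+}{1+\kappa^2a^2},\qquad y=\eta+\kappa a(a-\zeta),\qquad y_+=\max(y,0).$$

Therefore

$$\zeta^+=(1-2\varepsilon)(\zeta+\kappa a\hat\eta)+\varepsilon(\zeta+a),\qquad\eta^+=(1-2\varepsilon)\hat\eta+\varepsilon\eta . \tag{13}$$

In particular, $\eta_k\ge0$ for all $k$.

Replacing $f_i(x)$ by $\lambda^2f_i(x/\lambda)$ multiplies iterates and solutions by $\lambda$ and leaves Lipschitz constants unchanged. For any $A>0$ we can thus arrange

$$\|u_j^\star-u_0^\star\|=A|a_j-a_0|,\qquad\|u_k-u_k^\star\|=A\,|(\zeta_k-a_k,\eta_k)| .$$

### 3) Parts (a) and (b)

Take $\ell=\lfloor\sqrt\tau\rfloor$ and $\varepsilon=\kappa^2$. We show that, for both walks,

$$\mathrm{MSD}\ge c'A^2\ell^2 \tag{14}$$

with an absolute $c'>0$. All implied constants below are absolute.

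Put $N=(1+\zeta^2+\eta^2)^{1/2}$. Since $\eta\ge0$, both $y_+-\eta$ and the negative part of $y$ are $O(\kappa N)$. So (13) gives

$$\zeta^+=\zeta+\kappa a\eta+O(\kappa^2N),\qquad\eta^+=y_++O(\kappa^2N), \tag{15}$$

and also $y_+^2=y^2+O(\kappa^2N^2)$. When we square and add, the terms $\pm2\kappa a\zeta\eta$ cancel. This leaves $(N^+)^2=N^2+2\kappa a^2\eta+O(\kappa^2N^2)$, and hence

$$N^+=N+\kappa a^2\eta/N+O(\kappa^2N).$$

In particular $N^+/N=1+O(\kappa)$, so $N$ changes by at most an absolute factor within a window. For any window, reindexed as $1,\dots,3\ell$, it follows that

$$N_{3\ell}\ge(1-C_1\kappa)N_0+S,\qquad S=\kappa\sum_{k=1}^{3\ell}\frac{a_k^2\eta_{k-1}}{N_{k-1}}\ge0, \tag{16}$$

with an absolute $C_1$.

*Claim.* There is an absolute $\delta>0$ such that $S\ge\delta^2$ on every good window, provided $\kappa\le\delta$.

Suppose instead that $S<\delta^2$, where $\kappa\le\delta$ and $\delta$ is small. Then

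$$\kappa\sum_{k=1}^{3\ell}a_k^2\eta_{k-1}=O(\delta^2N_0). \tag{17}$$

Also $\kappa\sum_k\eta_{k-1}=O(N_0)$, so $\kappa\sum_k|a_k|\eta_{k-1}=O(\delta N_0)$ by the Cauchy–Schwarz inequality. By (15), $\zeta_k=\zeta_0+O(\delta N_0)$ throughout the window.

On either the first or the last third, we have $a_k\zeta_0\le0$ and $|a_k|\ge\frac12$ for every $k$. On that third, (15) and $y_+\ge y$ give

$$\eta_k-\eta_{k-1}\ge\kappa h,\qquad h=\tfrac14(1+|\zeta_0|)-C_2\delta N_0,$$

with an absolute $C_2$. If $h>0$, the average of $\eta_{k-1}$ over that third is at least $\kappa h(\ell-1)/2\ge h/4$. By (17), this average is $O(\delta^2N_0)$. Whatever the sign of $h$, we conclude that $1+|\zeta_0|=O(\delta N_0)$.

Moreover, some $k$ in that third has $\eta_{k-1}=O(\delta^2N_0)$. For this $k$,

$$N_{k-1}\le1+|\zeta_{k-1}|+\eta_{k-1}=O(\delta N_0).$$

For small $\delta$ this is impossible, because $N$ changes by at most an absolute factor within the window. The claim follows.

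Taking expectations in (16) over consecutive windows gives

$$\mathbb EN_{3\ell(j+1)}\ge(1-C_1\kappa)\,\mathbb EN_{3\ell j}+p_0\delta^2 .$$

Hence $\liminf_j\mathbb EN_{3\ell j}\ge p_0\delta^2\ell/C_1$ for large $\ell$. Since $|(\zeta-a,\eta)|\ge N-2$, this proves (14).

For (a), use the directed walk with $A=w(\ell)/\pi$. By concavity and monotonicity,

$$\omega_\infty(j)\le w(\ell)\min(1,j/\ell)\le w(j),\qquad w(\ell)\ge w(\sqrt\tau)/2,$$

so (14) gives the result. For (b), use the reversible walk with $A=B\sqrt\ell/(2\pi)$. Then $B_\infty\le B$, and (14) has order $\ell^3B^2$.

### 4) Part (c)

Replace $\mathcal H_a$ by $\mathbb R^2$, which makes the objectives quadratic. Use the reversible walk with $\ell=\lfloor\tau/12\rfloor$, $\varepsilon=1/(12\ell)$ and $A=B\sqrt\ell/(2\pi)$. As before, $\tau$ is a forgetting time and $B_\infty\le B$.

Now $\zeta_k=(1-\varepsilon)\zeta_{k-1}+\varepsilon a_k\in[-1,1]$, so $\zeta$ moves by at most $\frac12$ within a window. On a good window $a_1-a_{3\ell}\ge1$, and thus

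$$|\zeta_1-a_1|+|\zeta_{3\ell}-a_{3\ell}|\ge\tfrac12 .$$

This holds for every shifted good window as well. It follows that $\mathrm{MSD}\ge p_0A^2/16$, which has order $\tau B^2$.

### 5) Part (d)

Put $h_j=2^jj^{-3/2}$. The hypothesis on $F$ gives $j4^{-j}F(\sqrt{2\rho}\,h_j)\to0$. Choose an infinite set $\mathcal J$ of positive integers along which these numbers are summable.

The states are $0$ and the pairs $(j,l)$ with $j\in\mathcal J$ and $1\le l<2j$. From $0$ the chain moves to $(j,1)$ with probability $4^{-j}$, and otherwise stays at $0$. From $(j,1)$ it runs through $(j,2),\dots,(j,2j-1)$ and returns to $0$. The return time to $0$ has an exponential moment, so Assumption 1 holds. The stationary law satisfies $\pi(j,l)=4^{-j}\pi(0)$.

Take $p=1$ and $\phi_1=\phi_2=\frac12\mu(\theta)(x-a(\theta))^2$, where

$$a(0)=0,\quad\mu(0)=1,\quad a(j,l)=h_j\min(l,2j-l),\quad\mu(j,l)=\frac1{2j^2h_j}.$$

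Assumption 2 holds because of the state $0$. Each of the $2j$ steps of an excursion has variation $\sqrt{2\rho}\,h_j$, so $\mathbb EF(D_1)<\infty$. However,

$$\mathbb E\,a(\Theta_0)^2\ge\pi(0)\sum_{j\in\mathcal J}4^{-j}h_j^2\,j^3/3=\infty .$$

On the event $\Theta_0=0$ we have $u_0=u_0^\star=0$. Then $\beta$ stays zero, and (12) gives $z^+=(z+\mu a)/(1+\mu)$. An excursion increases $z$ by at most $1$, and a visit to $0$ halves it. So $0\le z\le2$ at all times. Given $\Theta_0=0$, the law of $\Theta_k$ converges to $\pi$, and Fatou's lemma yields

$$\mathrm{MSD}\ge2\rho\,\pi(0)\,\mathbb E\big[(a(\Theta_0)-2)_+^2\big]=\infty .$$

### 6) Part (e)

For a quadratic objective, $\operatorname{prox}_{f_i(\cdot,\theta)}$ is affine, with a symmetric linear part $0\preceq P_i(\theta)\preceq I$. The graph of $\partial f_i$ is an affine space whose directions are $(P_iv,(I-P_i)v)$, $v\in\mathbb R^p$. Because

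$$P_i^2(I-P_i)+P_i(I-P_i)^2=P_i(I-P_i),$$

inequality (4) holds with equality for $Q_i=I-P_i$ and $R_i=P_i$. By hypothesis, (i) or (ii) fails for this choice.

If (i) fails, some $v\ne0$ satisfies $P_iv=v$ almost surely for all $i$. Then $(v,0)$ is a direction of every graph, and we put $d=(\mathbf 1\otimes v,0)$.

If (ii) fails, some $h\ne0$ with $\sum_ih_i=0$ satisfies $P_ih_i=0$ almost surely for all $i$. Then $(0,h_i)$ is a direction of the $i$-th graph. We put $d=(0,\alpha)$, where $\alpha\in\operatorname{range}E_{\rm o}$ solves $E_{\rm o}^T\alpha=-h$.

In both cases $d\ne0$, and (3) shows that, almost surely, $T_{\Theta_k}(u+\lambda d)=T_{\Theta_k}u+\lambda d$ for all $u$, $k$ and $\lambda\in\mathbb R$. Hence $\Lambda_{0,t}=1$ for all $t$. The trajectories started at $\pm\lambda d$ remain $2|\lambda|\|d\|$ apart, so one of them has $\mathrm{MSD}\ge\lambda^2\|d\|^2$. ∎
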